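\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\ou}{\overline{u}}
\newcommand{\spr}[2]{\left\langle #1;#2\right\rangle}

\title{Sharp Lower Bounds on the Inradius of Unsteady Regions Whose Boundaries a Dubins-Like Robot Can Track from Every Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
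\begin{document}
\maketitle

\section{Introduction}
This paper asks how thin a moving and deforming region may be if a robot with a limited turning rate is able to stay on its boundary. The region may be an oil slick or a cloud of pollutant, bounded by an isoline of the concentration. Currents draw such regions into filaments, and dispersion makes them shrink. So it is useful to know when the shape alone rules out exact tracking, whatever the sensors and the controller.

For a steady boundary, the answer is classical. A robot with speed $v$ and maximal turning rate $\ou$ can trace only curves whose curvature is at most $1/R$, where $R=v/\ou$. By the theorem of Pestov and Ionin \cite{PI}, a Jordan curve of this kind encloses a disc of radius $R$. The theorem has been carried over to less smooth curves and to one-sided curvature bounds \cite{HT,ACMV,AAT}, and it is a common tool in motion planning. All these versions concern a fixed curve.

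Isoline tracking by a Dubins-like robot without access to the gradient was studied for steady fields in, e.g., \cite{MTS,DY}. Matveev, Hoy, Ovchinnikov, Anisimov, and Savkin \cite{M,MA} treated unsteady fields. They gave point-wise conditions that are necessary for the robot to stay on a moving isoline, one condition for each direction of travel. Their convergence theorem uses both conditions, with margins. Further kinematic facts about moving curves are collected in \cite{MM}.

These conditions do not bound the curvature separately. They bound a sum in which the curvature may be offset by the acceleration and rotation of the front, so the Pestov--Ionin theorem does not apply. We have found no earlier study of what they imply about the shape of the enclosed region.

We determine the least possible inradius. Consider a smooth closed isoline whose front speed is at most $v\cos\beta$, where $0<\beta\le\pi/2$. Suppose that during a certain time window, the robot can stay exactly on the isoline, starting from any of its points. Then the enclosed region contains a disc of radius
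$$
\begin{array}{ll}
R(\sin\beta-\beta\cos\beta) & \text{if this is possible in one given direction of travel},\\[2pt]
R(1-\cos\beta) & \text{if this is possible in both directions}.
\end{array}
$$
Both radii are the best possible for every $\beta$, and both equal $R$ for a steady curve. The bounds hold at each instant that has such a window, and the window is no longer than one full turn of the robot. Neither convexity nor separate bounds on curvature and acceleration are needed. A local version gives a disc of the same radius in every sufficiently deep cape or bay of the region, together with its mouth.

As in the steady case, the proof is an induction over arcs cut off by discs, and it exploits the gap between short and long paths with close end-points, cf.\ \cite{Du}. The new ingredient is a gluing rule for arcs (Proposition~\ref{prop.glue}), which replaces the missing curvature bound. We organize the induction by a Delaunay triangulation of points on the curve, as in curve reconstruction \cite{ABE}, and locate the circumcenters as in Delaunay mesh refinement \cite{Sh}. The cyclic comparison used for two directions was suggested by Tartar's four-point configuration for separately convex functions \cite{Ta}. One of the extremal examples is built from trochoids, which are familiar as the turns of an aircraft in a uniform wind \cite{TW}.

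\section{Robot Model and Statement of the Problem}\label{sec.setup}
The position $\br\in\mathbb{R}^2$ and the heading $\theta$ of the robot obey the equations
\begin{equation}\label{model}
\dot{\br}=v\,\be(\theta),\qquad \dot\theta=u,\qquad |u|\le\ou,\qquad \text{where}\quad \be(\theta):=(\cos\theta,\sin\theta)^\top .
\end{equation}
For every $t$ from a compact time interval $J$, a Jordan curve $\Gamma(t)$ bounds an open region $G(t)$. These curves are isolines of a field $D(t,\br)$ in the following sense. The set $\Sigma:=\{(t,\br):t\in J,\ \br\in\Gamma(t)\}$ is compact. In some vicinity of $\Sigma$ in $J\times\mathbb{R}^2$, the field is twice continuously differentiable, its spatial gradient $\nabla D$ does not vanish, and $D=d_0$ exactly on $\Sigma$. For definiteness, $\nabla D$ points into $G(t)$.

It is required to find the least possible inradius of $G(t_0)$, given that the robot \eqref{model} can remain on the isoline from any of its points and that the front speed obeys a known bound.

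\section{Quantities Associated with a Moving Isoline}\label{sec.quant}
We fix $t_0\in J$ and use the following notations; the first three items agree with \cite{M}.
\begin{itemize}
\item $\bN=\nabla D/\|\nabla D\|$ and $\bT$ --- the inner unit normal and the counter-clockwise unit tangent of $\Gamma(t)$;
\item $\lambda=-D'_t/\|\nabla D\|$ --- the front velocity, and $v_T:=\sqrt{v^2-\lambda^2}$;
\item $\varkappa$ --- the curvature of $\Gamma(t)$; $\alpha$ and $\omega$ --- the rates of change of $\lambda$ and of the polar angle of $\bT$, respectively, along the solutions of $\dot\br=\lambda\bN$;
\item $\bg(s)$, $s\in\mathbb{R}$ --- the $L$-periodic natural parametrization of $\Gamma(t_0)$, with $\bg'=\bT$;
\item $\Phi_t:\Gamma(t_0)\to\Gamma(t)$ --- the shift along the solutions of $\dot\br=\lambda\bN$;
\item $\br^\pm_s(t)$ --- the {\em $\pm$-path}, i.e., the solution of $\dot\br=\lambda\bN\pm v_T\bT$ with $\br(t_0)=\bg(s)$;
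\item $u_\pm(t,\br)$ --- the turning rate of the $\pm$-path through $(t,\br)\in\Sigma$;
\item $\sigma_\pm(s,t)$ --- the continuous function such that $\br^\pm_s(t)=\Phi_t\{\bg[\sigma_\pm(s,t)]\}$ and $\sigma_\pm(s,t_0)=s$.
\end{itemize}
A moving point keeps $D$ constant if and only if $\spr{\dot\br}{\bN}=\lambda$. So if $|\lambda|<v$, the $\pm$-paths are the only smooth motions along the isoline with speed $v$.

\begin{lemma}\label{lem.kin}
Let $|\lambda|\le b_\lambda<v$ on $\Sigma$. Then the above quantities are well defined. The functions $\sigma_\pm$ strictly increase in $s$, $\sigma_\pm(s+L,t)=\sigma_\pm(s,t)+L$, the derivatives $\pm\partial\sigma_\pm/\partial t$ lie between two positive constants, and
\begin{gather}
\label{foot}
\big\|\br_s^\pm(t)-\bg[\sigma_\pm(s,t)]\big\|\le b_\lambda|t-t_0|,\\
\label{upm}
u_\pm=2\omega\pm\left(\alpha v_T^{-1}+\varkappa v_T\right).
\end{gather}
\end{lemma}
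\begin{proof}
The three vector fields involved are of class $C^1$ and preserve $D$. So their flows are defined on the whole of $J$ and map $\Gamma(t_0)$ diffeomorphically onto $\Gamma(t)$. Uniqueness of solutions gives the claims about dependence on $s$. We have $\frac{\partial}{\partial\sigma}\Phi_t[\bg(\sigma)]=j(\sigma,t)\bT$, where $j$ is positive, continuous, and periodic in $\sigma$. Hence $\partial\sigma_\pm/\partial t=\pm v_T/j$. Inequality \eqref{foot} holds since $\Phi_t$ moves points with speed $|\lambda|$.

The derivative of $\lambda$ in the direction $\bT$ is $\omega$ \cite[Lemma 6.1]{M}. So along a $\pm$-path, $\dot\lambda=\alpha\pm\omega v_T$, whereas $\bT$ rotates at the rate $\omega\pm\varkappa v_T$. The angle from $\pm\bT$ to the velocity is $\pm\arcsin(\lambda/v)$, which yields \eqref{upm}.
\end{proof}

\section{Assumptions and Main Results}\label{sec.main}
\begin{assumption}\label{ass.speed}
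There is a constant $b_\lambda\in[0,v)$ such that $|\lambda|\le b_\lambda$ on $\Sigma$.
\end{assumption}
The isoline is said to be {\em one-way trackable} if at least one of the inequalities
\begin{equation}\label{track}
|u_+|\le\ou,\qquad |u_-|\le\ou
\end{equation}
holds on the whole of $\Sigma$, and {\em two-way trackable} if both do. By \eqref{upm}, these are the necessary conditions from \cite[Proposition 4.1]{M}, imposed at every point of the isoline. We put
$$
R:=\frac{v}{\ou},\qquad \beta:=\arccos\frac{b_\lambda}{v},\qquad R_1:=R(\sin\beta-\beta\cos\beta),\qquad R_2:=R(1-\cos\beta)=\frac{v-b_\lambda}{\ou}.
$$
The next assumption has two versions, indexed by the number $k$ of directions.
\begin{assumption}\label{ass.track}
Either $k=1$, $J=[t_0-2\beta/\ou,\;t_0+2\beta/\ou]$, and the isoline is one-way trackable, or $k=2$, $J=[t_0,\;t_0+\beta/\ou]$, and the isoline is two-way trackable.
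\end{assumption}

\begin{theorem}\label{th.main}
Under Assumptions {\rm\ref{ass.speed}} and {\rm\ref{ass.track}}, the region $G(t_0)$ contains an open disc of radius $R_k$.
\end{theorem}

This says nothing about a thin filament attached to a large patch. To cover that case, consider an open disc $B$ that does not meet $\Gamma(t_0)$ and lies on either side of it. Let $A$ be an arc of $\Gamma(t_0)$ whose two distinct end-points lie on $\partial B$, and let $P$ be the open region bounded by $A$ and its chord. We call $P\cup B$ a {\em pocket} with the arc $A$ and the mouth $B$.

\begin{theorem}\label{th.local}
Let Assumptions {\rm\ref{ass.speed}} and {\rm\ref{ass.track}} hold. If the arc of a pocket has a point at a distance of at least $2\beta R$ from each of its end-points, then the pocket contains an open disc of radius $R_k$.
\end{theorem}

The radii in Theorem~\ref{th.main} cannot be enlarged, even for convex isolines that are trackable forever.

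\begin{theorem}\label{th.sharp}
For any $b_\lambda\in[0,v)$ and $\varepsilon>0$, the following isolines exist. They are defined for all $t\in\mathbb{R}$ and satisfy $|\lambda|\le b_\lambda$:
\begin{itemize}
\item[\rm (i)] a one-way trackable, smooth, convex, rigidly rotating curve that at every instant lies in a strip of width $2(R_1+\varepsilon)$;
\item[\rm (ii)] a two-way trackable circle whose radius periodically attains the value $R_2$.
\end{itemize}
\end{theorem}

Theorem~\ref{th.sharp} is proved in Section~\ref{sec.scen}, and Theorems~\ref{th.main} and \ref{th.local} in Section~\ref{sec.tech}. The lengths of $J$ and the depth $2\beta R$ are not claimed to be optimal.

For $b_\lambda=0.5v$, we have $R_1\approx0.34R$ and $R_2=0.5R$. As $b_\lambda\to v$, the radii are of different orders: $R_1\sim R\beta^3/3$ and $R_2\sim R\beta^2/2$.

\begin{remark}\rm
Assumption 4.1 of \cite{M} reads $|\lambda|\le v-\Delta_\lambda$ and $|u_\pm|\le\ou-\Delta_u$. Let it hold for all $t\ge0$ on a closed isoline of the kind described in Section~\ref{sec.setup}. Theorem~\ref{th.main}, with $\ou-\Delta_u$ in place of $\ou$, shows that at every $t\ge0$ this isoline encloses a disc of radius $\Delta_\lambda/(\ou-\Delta_u)$.
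\end{remark}

\section{Particular Scenarios}\label{sec.scen}
In the first two subsections, the units are such that $v=\ou=1$, and $c:=b_\lambda=\cos\beta$.

\subsection{A pulsating radial field}
Let $D(t,\br)=d_0+\varrho(t)-\|\br\|$, where $\varrho(t):=\|\be(t)-c\,\be(0)\|$.

\medskip\noindent{\bf Proof of Theorem~\ref{th.sharp}(ii):}
The isoline is the circle of radius $\varrho(t)$, and $\varrho(0)=1-c=R_2$. Since $\varrho\dot\varrho=c\sin t$ and $\varrho\ge|\sin t|$, we have $|\lambda|=|\dot\varrho|\le c$. The point $\be(t)-c\,\be(0)$ stays on the isoline and has unit speed and unit turning rate. Rotations and reflections of this motion that fix the origin give all $\pm$-paths. \hfill$\Box$

\subsection{An elongated patch carried by a vortex}
Let a curve rotate rigidly about the origin with a constant angular velocity $\Omega$, and let $D-d_0$ be the signed distance to it. Denote by $\bw$ the velocity of its point $\br$, and put $w_T:=\spr{\bw}{\bT}=-\Omega\spr{\br}{\bN}$. Then $\lambda=\Omega\spr{\br}{\bT}$, and the derivative of $\lambda$ with respect to the arc length is $\Omega-\varkappa w_T$. A $+$-path slides along the curve with the speed $v_T-w_T$, and its velocity makes the angle $\arcsin\lambda$ with $\bT$. Therefore
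\begin{equation}\label{rot}
u_+=\Omega+(v_T-w_T)\left(\varkappa+\frac{\Omega-\varkappa w_T}{v_T}\right)
=\varkappa\,\frac{(v_T-w_T)^2}{v_T}+\Omega\left(2-\frac{w_T}{v_T}\right).
\end{equation}

\noindent{\bf Proof of Theorem~\ref{th.sharp}(i):}
We join the two segments $|x|\le\ell$, $y=\pm R_1$ by the trochoidal caps $\pm\bp(\zeta)$, where
$$
\bp(\zeta):=(\ell+\cos\zeta-c,\ \sin\zeta-c\zeta)^\top,\qquad|\zeta|\le\beta .
$$
Here $\bp'=\be(\zeta+\pi/2)-c\,\be(\pi/2)$ is horizontal for $\zeta=\pm\beta$, and $\varkappa=(1-c\cos\zeta)\|\bp'\|^{-3}>0$. So we obtain a convex $C^1$ curve. Put $\Omega:=c/(\ell+2)$. Then $\|\bw\|\le c$ on and inside the curve, whence $|\lambda|\le c$ and $v_T\ge\sin\beta$.

Let $\ell\to\infty$. The last addend in \eqref{rot} goes to zero uniformly, and the first one vanishes on the segments. On the cap $\bp$, we have $\bw\to c\,\be(\pi/2)$ uniformly. For this limit value of $\bw$, the vector $\bp'+\bw=\be(\zeta+\pi/2)$ has unit length, normal component $\lambda$, and tangential component $(1-c\cos\zeta)/\|\bp'\|>0$. Thus
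$$
v_T=\frac{1-c\cos\zeta}{\|\bp'\|},\qquad v_T-w_T=\|\bp'\|,\qquad \varkappa\,\frac{(v_T-w_T)^2}{v_T}=1 .
$$
The other cap is symmetric. So for large $\ell$, the expression \eqref{rot} is at most $1+\varepsilon/2$ in absolute value.

Now we convolve the natural parametrization of the curve with a narrow nonnegative mollifier. The new curve is smooth and convex, and it lies in the convex hull of the old one. As the mollifier narrows, the position and tangent converge uniformly, and the curvature differs from the mollified $\varkappa$ by $o(1)$. The expression \eqref{rot} is affine in $\varkappa$, with coefficients continuous in the position and tangent. Hence we can ensure that $|u_+|<1+\varepsilon$.

Finally, we stretch both space and time by the factor $1+\varepsilon$. Speeds do not change, and now $|u_+|<1$. The curve lies in a strip of width $2(1+\varepsilon)R_1\le2(R_1+\varepsilon)$. \hfill$\Box$

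\medskip
For $c=1/2$, the curvature radius at the tip of the cap is $1/4$, whereas $R_1\approx0.34$. So Theorem~\ref{th.main} cannot be obtained by estimating $\varkappa$ and then applying the Pestov--Ionin theorem.

\subsection{A dispersing and sheared Gaussian patch}
Let the concentration be Gaussian at every instant, with smoothly varying center, covariance matrix, and peak value $M(t)>d_0>0$. If $\nu(t)^2$ is the least eigenvalue of the covariance matrix, the inradius of $G(t)$ equals $\nu\sqrt{2\ln(M/d_0)}$. So Assumptions~\ref{ass.speed} and \ref{ass.track} can hold only for the levels
$$
d_0\le M(t_0)\exp\left\{-\frac{R_k^2}{2\nu(t_0)^2}\right\}.
$$
This test needs no data on the acceleration or rotation of the patch.

\section{Technical Facts and the Proofs of Theorems~\ref{th.main} and \ref{th.local}}\label{sec.tech}
From now on, $v=\ou=1$, $t_0=0$, and $c:=b_\lambda=\cos\beta$. If $k=1$, we assume that $|u_+|\le1$; the other case is its mirror image. We may also assume that
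\begin{equation}\label{strict}
|\lambda|<c\ \text{ on }\Sigma,\qquad\text{and so}\qquad 0<\beta<\pi/2 .
\end{equation}
Indeed, increasing $b_\lambda$ decreases $\beta$ and preserves the hypotheses of both theorems. Moreover, a bounded set that contains open discs of all radii less than $R_k$ contains one of radius $R_k$.

A $C^2$ motion $\br(t)$ is said to be {\em feasible} if $\|\dot\br\|=1$ and $\|\ddot\br\|\le1$. Its heading is denoted by $\theta(t)$.

\subsection{Three properties of feasible motions}
The first lemma is classical; we prove it for completeness.
\begin{lemma}\label{lem.chord}
The chord of a feasible motion of duration $2h\in(0,\pi)$ has length at least $2\sin h$. It makes an angle of at most $h$ with the velocity at either end.
\end{lemma}
\begin{proof}
Let the time interval be $[0,2h]$. The projection of the chord onto $\dot\br(h)$ is at least $\int_{-h}^h\cos t\,dt=2\sin h$. Now let $\theta(0)=0$. For $\theta_1:=\theta(t)$ and $\theta_2:=\theta(2h-t)$, we have $|\theta_1|+|\theta_2|\le2h$, and so
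$$
\sin(\theta_1-h)+\sin(\theta_2-h)=2\sin\Big(\frac{\theta_1+\theta_2}{2}-h\Big)\cos\frac{\theta_1-\theta_2}{2}\le0 .
$$
Hence $\int_0^{2h}\sin(\theta-h)\,dt\le0$. Likewise, $\int_0^{2h}\sin(\theta+h)\,dt\ge0$. Together, these inequalities put the polar angle of the chord in $[-h,h]$. Time reversal covers the other end.
\end{proof}

The second lemma serves the case $k=1$.
\begin{lemma}\label{lem.cone}
Let $0<r<R_1$ and $0<\tau<2\beta$, and let $\br(\cdot)$ be feasible on $[0,\tau]$. If the inequality $\|\br(t)\|\le r+ct$ holds for $t=0$ and $t=\tau$, then it holds for all $t\in[0,\tau]$.
\end{lemma}
\begin{proof}
For $|\zeta|\le\beta$, put $\bq(\zeta):=(\sin\zeta-c\zeta,\ c-\cos\zeta)^\top$. The first coordinate $q_1$ is odd and increasing, and it is concave on $[0,\beta]$. Furthermore, $\bq(\pm\beta)=\pm R_1\be(0)$ and $\frac{d}{d\zeta}\|\bq\|^2=-2c\zeta(\cos\zeta-c)$. Therefore
\begin{equation}\label{q1}
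\|\bq(\zeta)\|\ge R_1 .
\end{equation}
Since $\bq'=\be(\zeta)-c\,\be(0)$, we also have for $t\in[0,2\beta]$,
\begin{equation}\label{q2}
\int_0^t\be(\beta-s)\,ds=2\sin\frac t2\;\be\Big(\beta-\frac t2\Big)=(R_1+ct)\,\be(0)-\bq(\beta-t).
\end{equation}
Suppose that the claim is false. Then $f(t):=\|\br(t)\|-ct$ exceeds $r$ on some interval $(t',t'')\subset[0,\tau]$ and equals $r$ at its ends.

{\em Case $t''\ge\beta$.} Put $h:=t''/2\in[\beta/2,\beta)$ and $\varrho:=\|\br(t'')\|=r+2ch$. Since $\dot f(t'')\le0$, the angle between $\br(t'')$ and $\dot\br(t'')$ is at least $\beta$. By Lemma~\ref{lem.chord}, the chord $\br(t'')-\br(0)$ has a length $l\ge2\sin h$ and makes an angle of at least $\beta-h$ with $\br(t'')$. Also $2q_1(h)\ge2q_1(\beta/2)\ge q_1(\beta)>r$, which means that $2\sin h>\varrho$. The quadratic function of $l$ below increases for $l\ge\varrho$, and so
\begin{multline*}
\|\br(0)\|^2\ge\varrho^2+l^2-2\varrho l\cos(\beta-h)\ge\|\varrho\,\be(0)-2\sin h\;\be(\beta-h)\|^2\\
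\overset{\eqref{q2}}{=}\|\bq(\beta-2h)-(R_1-r)\be(0)\|^2\ge R_1^2 .
\end{multline*}
The last step uses \eqref{q1} and $q_1(\beta-2h)\le0$. This contradicts $\|\br(0)\|\le r$.

{\em Case $t''<\beta$.} Let $f$ attain its maximum $\mu>r$ over $[t',t'']$ at $t$. Then $\dot f(t)=0$. After a rotation and possibly a reflection, $\br(t)=(\mu+ct)\be(0)$ and $\theta(t)=\beta$. Since $0<\beta-t<\beta$, we have $\bq(\beta-t)=\|\bq(\beta-t)\|\,\be(-\varphi)$ with $\varphi\in(0,\pi/2)$. For $s\in[0,t]$, the angle $\theta(t-s)+\varphi$ is within $s$ of $\beta+\varphi\in(s,\pi)$. So its cosine does not exceed $\cos(\beta-s+\varphi)$. It follows that
\begin{multline*}
\spr{\br(0)}{\be(-\varphi)}\ge\Big\langle(\mu+ct)\be(0)-\int_0^t\be(\beta-s)\,ds\,;\,\be(-\varphi)\Big\rangle\\
\overset{\eqref{q2}}{=}\|\bq(\beta-t)\|+(\mu-R_1)\cos\varphi\overset{\eqref{q1}}{\ge}\min\{\mu,R_1\}>r ,
\end{multline*}
which is again a contradiction.
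\end{proof}

The third lemma serves the case $k=2$. For $t\in[0,\beta]$, put $m(t):=\cos t-c\ge0$. A pair $(t,\bz)$ is said to be {\em outer} if $\|\bz\|>m(t)$. For such pairs, we define
$$
\Lambda(t,\bz):=\sqrt{\|\bz\|^2-m(t)^2}-\sin t .
$$
\begin{lemma}\label{lem.mono}
Let $\br(\cdot)$ be feasible on $[0,\beta]$. If $\br(\beta)\ne0$, let $\psi\in[0,\pi]$ be the angle between $\br(\beta)$ and $\dot\br(\beta)$.
\begin{itemize}
\item[\rm(a)] If $\br(\beta)\neq0$ and $\psi>\beta$, then $[t,\br(t)]$ is outer for all $t\in[0,\beta]$, and $\Lambda[t,\br(t)]$ strictly decreases.
\item[\rm(b)] If $\|\br(0)\|\le1-c$, then $\br(\beta)\ne0$ and $\psi\le\beta$. Once $[t,\br(t)]$ is outer, it stays outer, and $\Lambda[t,\br(t)]$ does not decrease.
\end{itemize}
\end{lemma}
\begin{proof}
In case (b), Lemma~\ref{lem.chord} gives $\|\br(\beta)\|\ge2\sin\frac\beta2-2\sin^2\frac\beta2>0$. So $\br(\beta)\neq0$ in both cases. We introduce the continuous functions
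\begin{gather*}
S:=\sqrt{\max\{\|\br\|^2-m^2,0\}},\qquad \xi:=\spr{\br}{\dot\br},\qquad \eta:=\sqrt{\|\br\|^2-\xi^2},\\
\xi_0:=S\cos t-m\sin t,\qquad \eta_0:=S\sin t+m\cos t,\qquad E:=S(\xi-\xi_0).
\end{gather*}
Here $\eta_0>0$ on $[0,\beta]$, and $E(\beta)=\|\br(\beta)\|^2(\cos\psi-\cos\beta)$.

Consider an interval where $S>0$. There $\xi^2+\eta^2=\xi_0^2+\eta_0^2$, $S\dot S=\xi+m\sin t$, and $\dot S=\dot\Lambda+\cos t$. Hence
$$
\xi-\xi_0=S\dot\Lambda,\qquad E=S^2\dot\Lambda,\qquad \dot\xi_0=1-\eta_0+\dot\Lambda\cos t .
$$
Since $\ddot\br\perp\dot\br$ and $\|\ddot\br\|\le1$, we also have $\dot\xi\ge1-\eta$. Thus
$$
\dot E=(\dot\Lambda+\cos t)S\dot\Lambda+S(\dot\xi-\dot\xi_0)\ge S\dot\Lambda^2+S(\eta_0-\eta)\ge KE,\qquad K:=\frac{\xi+\xi_0}{\eta+\eta_0}.
$$
The function $K$ is continuous on the whole of $[0,\beta]$. So $E\exp(-\int_0^tK)$ does not decrease on any interval where $S>0$, and it vanishes wherever $S=0$.

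In case (a), $E(\beta)<0$. Going back in time, $E$ stays negative and bounded away from zero. So $S$ never vanishes, and $\dot\Lambda<0$.

In case (b), $S(0)=0$. So any maximal interval where $S>0$ begins at a zero of $S$, and $E\ge0$ on it. Then $\dot\Lambda\ge0$ and $\dot S\ge\cos t>0$, so this interval extends up to $\beta$. Finally, $E(\beta)\ge0$ means that $\psi\le\beta$.
\end{proof}

\subsection{Short intervals and the gluing rule}
Let $s_1<s_2$; the difference $s_2-s_1$ may exceed $L$. For $k=1$, the interval $[s_1,s_2]$ is said to be {\em short} if for some $s\in[s_1,s_2]$ there are $t_1,t_2\ge0$ such that
\begin{equation}\label{short1}
\sigma_+(s,-t_1)=s_1,\qquad\sigma_+(s,t_2)=s_2,\qquad t_1+t_2<2\beta .
\end{equation}
For $k=2$, it is said to be {\em short} if two robots sent from its ends towards each other meet before time $\beta$:
\begin{equation}\label{short2}
\sigma_+(s_1,t)=\sigma_-(s_2,t)\quad\text{for some }t\in(0,\beta).
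\end{equation}
In either case, Lemma~\ref{lem.kin} shows that all small enough intervals are short, that shifts by $L$ preserve shortness, and that the lengths of short intervals are bounded.

\begin{lemma}\label{lem.any}
Let $k=1$, let $[s_1,s_2]$ be short, and let $\|\bg(s_1)-\bg(s_2)\|<2R_1$. Then times $t_1,t_2\ge 0$ satisfying \eqref{short1} exist for every $s\in[s_1,s_2]$.
\end{lemma}
\begin{proof}
The set of suitable $s$ is nonempty. It is open in $[s_1,s_2]$ since $\sigma_+$ is continuous and strictly increases in $t$. At a limit point of this set, \eqref{short1} holds with $\le$ in place of $<$. In the case of equality, Lemma~\ref{lem.chord} and \eqref{foot} would give
$$
2\sin\beta\le\|\br_s^+(t_2)-\br_s^+(-t_1)\|<2R_1+2\beta c=2\sin\beta .
$$
So the set is also closed, and it is the whole interval.
\end{proof}

\begin{proposition}\label{prop.glue}
Let $s_1<s_2<s_3$, and let the points $\bg(s_1),\bg(s_2),\bg(s_3)$ lie in a closed disc of radius $r\in(0,R_k)$. If $[s_1,s_2]$ and $[s_2,s_3]$ are short, then so is $[s_1,s_3]$.
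\end{proposition}
\begin{proof}
We put the origin at the center of the disc.

{\em Case $k=1$.} Let $\br:=\br^+_{s_2}$. Lemma~\ref{lem.any}, applied to both intervals with $s=s_2$, gives $t_1,t_2\in(0,2\beta)$ such that $\sigma_+(s_2,-t_1)=s_1$ and $\sigma_+(s_2,t_2)=s_3$. By \eqref{foot}, the inequality $\|\br(t)\|\le r+c|t|$ holds for $t=-t_1,0,t_2$. Lemma~\ref{lem.cone}, applied to $\br(t)$ and to $\br(-t)$, extends it to $[-t_1,t_2]$. If $t_1+t_2\ge2\beta$, then
$$
\|\br(2\beta-t_1)-\br(-t_1)\|\le2r+2\beta c<2\sin\beta,
$$
contrary to Lemma~\ref{lem.chord}. So $t_1+t_2<2\beta$, as required.

{\em Case $k=2$.} Lemma~\ref{lem.mono}(b) applies to every $\pm$-path that starts at one of the three points. Put $\bz_1:=\br^+_{s_1}(\beta)$ and $\bz_3:=\br^-_{s_3}(\beta)$; both are nonzero. Suppose that $[s_1,s_3]$ is not short. Since $[s_2,s_3]$ is short,
$$
\sigma_+(s_1,\beta)\le\sigma_-(s_3,\beta)<\sigma_+(s_2,\beta).
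$$
So there is $s\in[s_1,s_2)$ with $\sigma_+(s,\beta)=\sigma_-(s_3,\beta)$, and then $\br_s^+(\beta)=\bz_3$.

At time $\beta$, the velocities of $\br_s^+$ and $\br^-_{s_3}$ have the inner product $2\lambda^2-1$, which is less than $\cos2\beta$ by \eqref{strict}. So the angle between them exceeds $2\beta$. The second velocity makes an angle of at most $\beta$ with $\bz_3$. Hence the first one makes an angle greater than $\beta$ with $\bz_3$, and Lemma~\ref{lem.mono}(a) applies to $\br^+_s$.

Since $[s_1,s_2]$ is short, \eqref{short2} holds at some time $t''<\beta$, when $\br^-_{s_2}$ meets $\br^+_{s_1}$. Since $s_1\le s<s_2$, the path $\br^-_{s_2}$ meets $\br^+_s$ at some time $t'\le t''$. Now we go from $\bz_3$ backwards along $\br_s^+$ until $t'$, then forwards along $\br^-_{s_2}$ until $t''$, and then forwards along $\br^+_{s_1}$ until $\beta$. By Lemma~\ref{lem.mono}, all pairs on this route are outer, and
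$$
\Lambda(\beta,\bz_3)<\Lambda[t',\br^-_{s_2}(t')]\le\Lambda[t'',\br^-_{s_2}(t'')]\le\Lambda(\beta,\bz_1).
$$
The same argument with $s_1,s_3$ and $+,-$ interchanged gives $\Lambda(\beta,\bz_1)<\Lambda(\beta,\bz_3)$. This is a contradiction.
\end{proof}

\subsection{Thin pockets and completion of the proofs}
\begin{lemma}\label{lem.pocket}
If a pocket $P\cup B$ with the arc $A=\bg([s_1,s_2])$, $0<s_2-s_1<L$, contains no open disc of radius $R_k$, then $[s_1,s_2]$ is short.
\end{lemma}
\begin{proof}
We use the following observation twice.

\smallskip
$(*)$ {\em Let $B_1,B_2$ be open discs with centers $\bo_1,\bo_2$ and radii $r_1<r_2$. Let $C$ be a chord of $B_1$ whose ends are not in $B_2$. If $\bz\notin C$ lies in the convex hull of $\overline{B}_2\setminus B_1$, then the segment $[\bo_2,\bz]$ does not meet $C$.}

\smallskip\noindent
Indeed, the function $F(\br):=\|\br-\bo_2\|^2-r_2^2-\|\br-\bo_1\|^2+r_1^2$ is affine. It is nonnegative on $C$, whereas $F(\bz)\le0$ and $F(\bo_2)<0$.

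{\em Step 1.} The radius $r_B$ of $B$ is less than $R_k$. We claim that $r_0:=\max_{\bo\in\overline P}\operatorname{dist}(\bo,A)$ is also less than $R_k$. Otherwise, some open disc $B'$ of radius $R_k$ misses $A$ and has its center $\bo$ in $\overline P$. Points of the chord of $A$ are within $r_B$ of $A$, so $\bo\in P$. For any $\bz\in B'\setminus B$, the segment $[\bo,\bz]$ misses $A$, and by $(*)$ it misses the chord. So $\bz\in P$. Thus $B'\subset P\cup B$, which is excluded.

{\em Step 2.} Put $\delta:=(s_2-s_1)/n$ and $\bp_j:=\bg(s_1+j\delta)$ for $j=0,\dots,n$. We take $n$ so large that $\delta<r_B$, $r_0+2\delta<R_k$, and all intervals of length $\delta$ are short. For large $n$, the points $\bp_j$ are not collinear, since $A$ does not lie on a line. Also, the closed disc with the diameter $[\bp_j,\bp_{j+1}]$ contains no other point $\bp_i$. Indeed, $\Gamma(0)$ is an embedded $C^1$ curve, so such three points would lie on an almost straight sub-arc, with $\bp_i$ not between the other two. Then $\spr{\bp_j-\bp_i}{\bp_{j+1}-\bp_i}>0$, i.e., $\bp_i$ is outside the disc.

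We recall the basic facts about the Delaunay graph of a finite non-collinear set \cite[Ch.~9]{BCKO}. It is a plane graph, in which two points are joined if and only if some closed disc has them on its boundary and contains no other point of the set. Its bounded faces tile the convex hull. They are exactly the convex polygons spanned by the points on a circle that passes through at least three points of the set and has none inside.

So every $[\bp_j,\bp_{j+1}]$ is an edge of this graph. Thanks to $B$, the segment $[\bp_0,\bp_n]$ is an edge or a diagonal of a face. We triangulate the faces so that it is an edge. These $n+1$ edges bound a simple polygon $Q$, which is tiled by triangles whose open circumdiscs contain no $\bp_j$.

{\em Step 3.} Each of these triangles has a circumradius $\varrho<R_k$. This is clear if $\varrho\le r_B$. Let $\varrho>r_B$, let $\bo$ be the circumcenter, and let $\bz$ be an interior point of the triangle. Every side of $Q$ is a chord of an open disc of radius at most $r_B$ that contains no $\bp_j$. By $(*)$, the segment $[\bo,\bz]$ meets no side, so $\bo\in Q$.

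The boundary $\partial P$ can be deformed into $\partial Q$ by moving each point by at most $\delta$. Comparing the winding numbers about $\bo$, we see that $\operatorname{dist}(\bo,\overline P)\le\delta$. Hence $\varrho=\min_j\|\bo-\bp_j\|\le r_0+2\delta<R_k$.

{\em Step 4.} For every edge $[\bp_i,\bp_j]$, $i<j$, of the triangulation of $Q$, the interval $[s_1+i\delta,s_1+j\delta]$ is short. For $j-i=1$, this holds by the choice of $\delta$. Any other edge is a side of a triangle $\bp_i\bp_l\bp_j$ with $i<l<j$. So the claim follows from Step 3 and Proposition~\ref{prop.glue} by induction on $j-i$. For the edge $[\bp_0,\bp_n]$, this is the assertion of the lemma.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th.main}:}
Suppose that a largest open disc $B\subset G(0)$ has a radius less than $R_k$. It touches $\Gamma(0)$ at two or more points, since otherwise it could be shifted and enlarged. Let $\bg(s_1)$ and $\bg(s_2)$ be such points, with $s_1<s_2<s_1+L$. The two pockets with the mouth $B$ and these end-points lie in $G(0)$. By Lemma~\ref{lem.pocket}, the intervals $[s_1,s_2]$ and $[s_2,s_1+L]$ are short. Proposition~\ref{prop.glue} shows that $[s_1,s_1+L]$ is short, and then that $[s_1,s_1+jL]$ is short for every natural $j$. This is impossible, since the lengths of short intervals are bounded. \hfill$\Box$

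\medskip\noindent{\bf Proof of Theorem~\ref{th.local}:}
Suppose that the pocket with the arc $\bg([s_1,s_2])$ contains no open disc of radius $R_k$. Then $\|\bg(s_1)-\bg(s_2)\|<2R_k$, and $[s_1,s_2]$ is short by Lemma~\ref{lem.pocket}. Let $s\in[s_1,s_2]$.

If $k=1$, Lemma~\ref{lem.any} gives $i\in\{1,2\}$ and a time $t$ with $|t|<\beta$ and $\sigma_+(s,t)=s_i$. If $k=2$, then by \eqref{short2} there is $t\in[0,\beta)$ with $\sigma_+(s_1,t)=s$ or $\sigma_-(s_2,t)=s$. In both cases, \eqref{foot} shows that the distance from $\bg(s)$ to one of the end-points is at most $(1+c)|t|<2\beta$. Since $s$ is arbitrary, this contradicts the hypothesis. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AAT} A.~Aamand, M.~Abrahamsen, and M.~Thorup. Disks in curves of bounded convex curvature. arXiv:1909.00852, 2019.
\bibitem{ACMV} H.-K.~Ahn, O.~Cheong, J.~Matou\v{s}ek, and A.~Vigneron. Reachability by paths of bounded curvature in a convex polygon. {\em Computational Geometry}, 45:21--32, 2012.
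\bibitem{ABE} N.~Amenta, M.~Bern, and D.~Eppstein. The crust and the $\beta$-skeleton: combinatorial curve reconstruction. {\em Graphical Models and Image Processing}, 60:125--135, 1998.
\bibitem{BCKO} M.~de~Berg, O.~Cheong, M.~van~Kreveld, and M.~Overmars. {\em Computational Geometry: Algorithms and Applications}. Springer, 3rd edition, 2008.
\bibitem{DY} F.~Dong and K.~You. The isoline tracking in unknown scalar fields with concentration feedback. arXiv:2007.07733, 2020.
\bibitem{Du} L.~E.~Dubins. On plane curves with curvature. {\em Pacific Journal of Mathematics}, 11:471--481, 1961.
\bibitem{HT} R.~Howard and A.~Treibergs. A reverse isoperimetric inequality, stability and extremal theorems for plane curves with bounded curvature. {\em Rocky Mountain Journal of Mathematics}, 25:635--684, 1995.
\bibitem{M} A.~S.~Matveev, M.~C.~Hoy, K.~S.~Ovchinnikov, A.~M.~Anisimov, and A.~V.~Savkin. Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries. arXiv:1504.01977, 2015.
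\bibitem{MA} A.~S.~Matveev, M.~C.~Hoy, K.~S.~Ovchinnikov, A.~M.~Anisimov, and A.~V.~Savkin. Robot navigation for monitoring unsteady environmental boundaries without field gradient estimation. {\em Automatica}, 62:227--235, 2015.
\bibitem{MM} A.~S.~Matveev and V.~V.~Magerkin. Robotic following of flexible extended objects: relevant technical facts on the kinematics of a moving continuum. arXiv:2012.13240, 2020.
\bibitem{MTS} A.~S.~Matveev, H.~Teimoori, and A.~V.~Savkin. Method for tracking of environmental level sets by a unicycle-like vehicle. {\em Automatica}, 48:2252--2261, 2012.
\bibitem{PI} G.~Pestov and V.~Ionin. On the largest possible circle imbedded in a given closed curve. {\em Doklady Akademii Nauk SSSR}, 127:1170--1172, 1959. In Russian.
\bibitem{Sh} J.~R.~Shewchuk. Delaunay refinement algorithms for triangular mesh generation. {\em Computational Geometry}, 22:21--74, 2002.
\bibitem{Ta} L.~Tartar. Some remarks on separately convex functions. In {\em Microstructure and Phase Transition}, pages 191--204. Springer, 1993.
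\bibitem{TW} L.~Techy and C.~A.~Woolsey. Minimum-time path planning for unmanned aerial vehicles in steady uniform winds. {\em Journal of Guidance, Control, and Dynamics}, 32:1736--1746, 2009.
\end{thebibliography}
\end{document}
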